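# Derivation Trees for the Sensitivity Analysis of Probabilistic Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moosbrugger, Müllner and Kovács compute parameter sensitivities of probabilistic loops by collecting linear recurrences until the system closes. Their main theorem assumes that branching variables are finite-valued, and that non-linearly self-dependent variables are independent of the parameter and reached only through parameter-free dependencies. It concludes that the process terminates on every monomial descending from a program variable. We give a short, self-contained proof by counting the leaves of a derivation tree. The proof needs no ordering or weighting of monomials and gives a sharp degree bound. Like the original argument, it requires dependencies to include two kinds of factors that if-statements leave implicit. We show by examples that the theorem fails if either kind is ignored.

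## 1 Introduction

The moments of a probabilistic loop vary with the symbolic parameters of the loop. The *sensitivity* of a moment is its derivative with respect to one parameter $p$. If the moments satisfy a finite system of linear recurrences, one can solve the system and differentiate the solution. A variable that depends non-linearly on itself, called *defective*, usually prevents this.

```
u,w,x,y,z = 0,1,2,3,4            u
while true:                      ├─ p
  z = z+p^2 {1/2} z+p            ├─ z
  y = y - 5*p*z                  │  ├─ 1/2
  w = 5*w + x^2                  │  └─ z
  x = 5 + w + x                  └─ y
  u = x + p*z*y                     ├─ -5p
end                                 └─ z
                                       └─ z
        (a)                          (b)
```

**Fig. 1.** (a) A loop from [11] with defective variables $w$ and $x$. (b) A derivation tree for a term $-\frac52p^2z^2$ contributing to the moment recurrence of $u$.

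Moosbrugger, Müllner and Kovács [11] differentiate the recurrences before solving them. In Figure 1a, this makes $w$ and $x$ disappear. Their main result [11, Theorem 2] says that the resulting algorithm terminates on every descendant of a variable under three conditions: branching variables are finite, defective variables are $p$-independent, and dependencies on defective variables are $p$-free.

Their proof has three layers. A lemma, stated without a separate proof, describes where $p$ can occur in moment recurrences. A case analysis then excludes defective variables at each place where the algorithm acquires a monomial. Finally, finiteness is imported from [12], where it rests on a well-founded order of monomials built from classes of mutually dependent variables.

**Our approach.** We record the substitutions that produce a monomial in a tree, as in Figure 1b. Every monomial the algorithm collects has a tree with a $p$-dependent leaf. Variables on the path to that leaf are $p$-dependent, and variables off the path are reached through a $p$-influenced dependency. Hence no variable in the tree is defective. In particular, no variable reappears below a node where it splits into several variables, and this bounds the degree of the monomial. Finite variables that depend only on finite variables are left out of this argument, since their exponents are bounded anyway.

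**Our contributions.**

- We prove [11, Theorem 2] directly from the rules that generate the recurrences (Theorem 1). Under the same three conditions, the proof gives a sharp bound on the degrees of the collected monomials.
- We make explicit two conventions on if-statements under which the theorem is to be read (Section 2.1). Without either one the statement is false, so the original proof needs them too (Appendix A).

## 2 Preliminaries

The program model, the dependency notions and the algorithm in this section come from [11,12].

### 2.1 Probabilistic Loops and Their Dependencies

A *loop* $\mathcal P$ consists of an initialization and a body that is repeated forever. The body is a sequence of possibly nested if-statements and possibly simultaneous assignments. An assignment either draws from a distribution with constant parameters and existing moments, or chooses among polynomials $a_1,\dots,a_r$ with constant probabilities $q_1,\dots,q_r$. Constants may contain symbolic parameters, of which we fix one, $p$.

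A *term* is a non-empty product of constants and variables, its *factors*, counted with multiplicity. Polynomials are written as sums of terms. A draw counts as one constant term, which contains $p$ if the parameters of the distribution do. The condition of an if-statement *encloses* the assignments in both branches.

A variable $y$ is *finite* if the set $A_y$ of its possible values is finite. If all variables of a condition $C$ are finite, Lagrange interpolation on these sets expresses the indicator of $C$ as a polynomial $[C]$ in those variables. We put $[\neg C]=1-[C]$.

**Definition 1 (Dependencies).** Let $v$ and $y$ be variables.

1. We write $v\to y$ if $y$ occurs in an assignment of $v$ or in a condition enclosing one. The transitive closure of $\to$ is $\twoheadrightarrow$.
2. We write $v\to^N y$ if $y$ occurs in a term of degree at least two in an assignment of $v$.
3. The variable $v$ is *$p$-dependent* if $p$ occurs in an assignment of $v$ or in a condition enclosing one, or if $v\twoheadrightarrow y$ for such a variable $y$. A constant, term or condition is *$p$-dependent* if it contains $p$ or a $p$-dependent variable.
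4. We write $v\to_p y$, and call this dependency *$p$-influenced*, if an assignment of $v$ has a term $t\cdot y$ such that $t$, a probability of the assignment, or an enclosing condition is $p$-dependent.

We write $v\twoheadrightarrow^N y$, respectively $v\twoheadrightarrow_p y$, if some chain of dependencies from $v$ to $y$ has a step $\to^N$, respectively $\to_p$. The variable $v$ is *defective* if $v\twoheadrightarrow^N v$. A dependency $v\twoheadrightarrow y$ is *$p$-free* unless $v\twoheadrightarrow_p y$.

The values of a $p$-independent variable do not involve $p$. Thus $[C]$ has a $p$-dependent term only if $C$ is $p$-dependent.

We call $v$ a *control variable* if $v$ and all $y$ with $v\twoheadrightarrow y$ are finite. All other variables are *data variables*. A variable that depends on a data variable is therefore a data variable.

*Implicit factors.* In [11], the dependencies are meant to account for the factors that arise when recurrences are built. If-statements create two kinds of factors that the program text does not show, so we read Definition 1 with the following conventions.

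- **(A)** If one branch of an if-statement assigns $v$ and the other, possibly absent, does not, then the latter is taken to contain $v=v$.
- **(B)** If a condition $C$ contains a data variable, its indicator counts as part of the assignments it encloses. Along with a term $t$, such an assignment has the terms $g\cdot t$, where $g$ is a term of $[C]$, or of $[\neg C]$ in the else-branch. This applies once for each such enclosing condition.

Convention (A) corresponds to the default variable in the normal form of [11, Appendix C]. Convention (B) has no effect unless a finite branching variable depends on a non-finite one, as when $y=u-v$ and $u,v$ are unbounded but always equal.

### 2.2 Moment Recurrences

Assume that all variables in conditions are finite. A statement $S$ transforms a term $t$ into a polynomial $S(t)$ by the following rules, which extend additively to polynomials.

- **(R1)** An assignment replaces the full power $v^k$ in $t$, with $k\ge1$, of each variable $v$ that it assigns. The replacement is $\sum_i q_ia_i^k$ for a choice and the $k$th moment of the distribution for a draw.
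- **(R2)** A sequence is processed backwards: $(S_1;S_2)(t)=S_1(S_2(t))$.
- **(R3)** An if-statement with condition $C$ and branches $S_1,S_2$ gives $[C]\,S_1(t)+[\neg C]\,S_2(t)$. If it assigns no variable of $t$, this sum equals $t$, and we leave $t$ untouched.

Apply the loop body to a monomial $W$. Then perform *power reduction* [12, Section 4.1]: replace each power of a finite variable $y$ by its remainder modulo $\prod_{a\in A_y}(y-a)$. Collecting like terms gives a polynomial $\sum_{W'}c_{W,W'}W'$ and the *moment recurrence*

$$\mathbb E(W_{n+1})=\sum_{W'}c_{W,W'}\,\mathbb E(W'_n),\tag{1}$$

where the index $n$ denotes the value after $n$ iterations. We say that $W'$ *occurs* in (1) if $c_{W,W'}\ne0$. The *descendants* of a variable $x$ form the smallest set that contains $x$ and, with each $W$, all monomials occurring in (1).

In [11], the rules are stated for normalized loops, whose bodies consist of statements `if C: v = e else: v = d` with a variable $d$. These loops are a special case of the above.

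### 2.3 Sensitivity Recurrences

Differentiating (1) gives the *sensitivity recurrence*

$$\partial_p\mathbb E(W_{n+1})=\sum_{W'}\Big((\partial_pc_{W,W'})\,\mathbb E(W'_n)+c_{W,W'}\,\partial_p\mathbb E(W'_n)\Big).\tag{2}$$

The algorithm of [11] drops the first summand when $\partial_pc_{W,W'}=0$, and the second when $W'$ is $p$-independent. It then collects recurrences for whatever remains.

> **Algorithm 1** ([11]). *Input:* a loop $\mathcal P$, a monomial $M$ and a parameter $p$.
>
> 1. If $M$ is $p$-independent, return $0$. Otherwise set $\mathit{Sens}=\{M\}$ and $\mathit{Mom}=\emptyset$.
> 2. While some $W\in\mathit{Sens}$ has no recorded sensitivity recurrence, record (2), simplified as above. Add each $W'$ occurring in (1) to $\mathit{Sens}$ if it is $p$-dependent, and to $\mathit{Mom}$ if $\partial_pc_{W,W'}\neq0$.
> 3. While some $W\in\mathit{Mom}$ has no recorded moment recurrence, record (1) and add each $W'$ occurring in it to $\mathit{Mom}$.
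> 4. Solve the recorded system and return $\partial_p\mathbb E(M_n)$.

Step 4 is standard: each component of a solution of a finite system $s_{n+1}=As_n$ with constant coefficients has a computable closed form $\sum_jP_j(n)\lambda_j^n$, with polynomials $P_j$, valid once $n$ is at least the size of the system [8]. So the algorithm terminates if only finitely many monomials enter $\mathit{Sens}\cup\mathit{Mom}$.

## 3 Sensitivity Analysis via Derivation Trees

### 3.1 Derivation Trees

*Example 1.* Apply the body of Figure 1a to $u$, following only one term at each step. From $x+pzy$ choose $pzy$. From the assignment of $y$ choose $-5pz$. There are now two factors $z$, and from $\frac12(z+p^2)^2+\frac12(z+p)^2$ we choose $\frac12\cdot z\cdot z$. Figure 1b records these choices, and its leaves are the factors of the resulting term.

**Definition 2 (Derivation Tree).** Start with a variable $x$ and apply the construction of Section 2.2 any number of times. At each step, multiply out without collecting like terms, and follow a single term. Its *derivation tree* starts as one node labelled $x$ and grows as follows, so that the leaves are always the factors of the current term.

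- *Assignment.* If $v^k$ becomes $q_it_1\cdots t_k$, with terms $t_j$ of $a_i$, the $j$th leaf labelled $v$ receives the factors of $t_j$ as children. The first also receives $q_i$. For a draw, the first receives the moment and the others receive $1$.
- *If-statement.* After passing through a branch, the term is multiplied by a term $g$ of $[C]$ or $[\neg C]$. Add the factors of $g$ to the children of one node that was expanded during this passage.
- *Power reduction.* If $y^k$ becomes $cy^j$ with $j<k$, then $k-j$ leaves labelled $y$ receive a constant child: $c$ for the first and $1$ for the others.

The node required in the second case exists. Indeed, (R3) enters a branch only if the if-statement assigns a variable of the current term, and by (A) every path through the statement then assigns that variable. Note also that constant leaves stay leaves.

We refer to nodes by their labels, and call a node labelled with a data variable a *data node*.

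**Lemma 1 (Parents and Siblings).** *Let $f$ be a child of $v$ in a derivation tree.*

1. *If $f$ is a variable, then $v\to f$. If $f$ is a data node, so is $v$. If $f$ is $p$-dependent, so is $v$.*
2. *If $f$ is a data node with a $p$-dependent sibling, then $v\to_pf$.*
3. *If $f$ is a data node, the product of all data children of $v$ divides a term of an assignment of $v$. In particular, $v\to^Nf$ if $f$ has a data sibling.*

*Proof.* If $v$ was expanded by power reduction, its only child is a constant computed from $A_v$. This constant contains $p$ only if $v$ is $p$-dependent.

Otherwise $v$ was expanded by an assignment. Its children come from one term $t$ of that assignment, at most one of its probabilities, and at most one indicator term for each enclosing condition. By (B), we may absorb into $t$ the indicator terms of the conditions that contain data variables. Then all data children are factors of $t$. A $p$-dependent child is a factor of $t$, is a probability, or comes from a $p$-dependent enclosing condition. The three claims are now instances of Definition 1. ∎

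### 3.2 Termination

Let $m$ be the number of data variables. Let $D\ge1$ bound the degree in the data variables of every term of an assignment, including the terms given by (B).

**Theorem 1 (Termination; [11, Theorem 2] with a degree bound).** *Let $\mathcal P$ be a loop with a parameter $p$ and a variable $x$, and read dependencies with conventions (A) and (B). Suppose that*

1. *every variable in a branching condition is finite,*
2. *no defective variable is $p$-dependent, and*
3. *every dependency on a defective variable is $p$-free.*

*Then Algorithm 1 terminates on $\mathcal P,M,p$ for every descendant $M$ of $x$. Moreover, every monomial that enters $\mathit{Sens}\cup\mathit{Mom}$ has degree at most $D^{m-1}$ in the data variables.*

*Proof.* Let $W$ enter $\mathit{Sens}\cup\mathit{Mom}$.

*Step 1: $W$ has a derivation tree with a $p$-dependent leaf.* There is a chain of monomials from $x$ through $M$ to $W$, each occurring in the moment recurrence of its predecessor. If $W$ enters $\mathit{Sens}$, then $W$ is $p$-dependent. If $W$ enters $\mathit{Mom}$, we can take the chain to have a link whose coefficient $c$ satisfies $\partial_pc\neq0$. One of the uncollected terms contributing to that link then has a constant factor containing $p$. Follow such a term at that link, and any contributing term at every other link. In both cases we obtain a derivation tree whose variable leaves multiply to $W$ and which has a $p$-dependent leaf.

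*Step 2: No data node is defective.* Let $\pi$ be the path from the root to that leaf. By Lemma 1(1), all nodes on $\pi$ are $p$-dependent, so none is defective by condition 2. Let $y$ be a data node off $\pi$, and let $f$ be the first node off $\pi$ on the way from the root to $y$. Then $f$ is a data node and has a sibling on $\pi$. By Lemma 1(2), its parent $v$ satisfies $v\to_pf$. Hence $v\twoheadrightarrow_py$, and $y$ is not defective by condition 3.

*Step 3: There are at most $D^{m-1}$ data leaves.* By Lemma 1(1), the data nodes, if any, form a subtree containing the root. Call a node with two or more data children a *fork*. The label $v$ of a fork cannot reappear below it: Lemma 1(3) would give $v\twoheadrightarrow^Nv$, contrary to Step 2. On any root-to-leaf path of the subtree, the forks and the final node therefore have distinct labels. So the path has at most $m-1$ forks. Each fork has at most $D$ data children by Lemma 1(3), and hence the subtree has at most $D^{m-1}$ leaves.

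This proves the degree bound. Since $W$ is $x$ or occurs in a moment recurrence, power reduction bounds the exponent of each control variable $y$ in $W$ by $|A_y|$. Only finitely many monomials satisfy both bounds, so the algorithm terminates. ∎

The bound is attained for all $m,D\ge1$. For the body
$$x_1=x_1+p;\quad x_2=x_1^D;\quad\dots;\quad x_m=x_{m-1}^D,$$
the recurrence of $x_m$ is given by $(x_1+p)^{D^{m-1}}$. On input $M=x_m$, the monomial $x_1^{D^{m-1}}$ thus enters $\mathit{Sens}$.

The proof applies conditions 2 and 3 only to defective *data* variables. Control variables may therefore depend on each other arbitrarily. An extension of this kind is mentioned in a footnote of [11].

## 4 Related Work

*Sensitivity & Moment Recurrences.* Sensitivity recurrences, Algorithm 1 and the termination theorem are due to [11]. The method is also presented in [9,10], and we know of no essentially different earlier proof. Defective variables were studied in [1]. Termination of the moment construction is proved with ordinals in [3], and with an order on classes of monomials in [12]. The latter order, like our count, disregards finite variables and leaves them to power reduction.

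*Degree Bounds.* Solvable deterministic loops are linearized in [13]. For triangular weakly non-linear loops, [7] bounds the degrees needed for linearization by a dependency degree. For stochastic differential equations with a block-triangular structure, [6] proves that the moment equations close by means of a weighted degree. Our bound is of the same kind. These results concern systems without non-linear cycles, so they correspond to Step 3 and do not address the exclusion of defective variables.

*Derivation Trees.* Describing iterated polynomial substitution by the derivation trees of a grammar is classical. Esparza, Kiefer and Luttenberger developed it into a tool for program analysis [4,5]. The repeated-label argument of Step 3 is the one behind the pumping lemma for context-free languages [2]. What we add is the observation in Steps 1 and 2: the algorithm needs only trees with a $p$-dependent leaf, and conditions 2 and 3 cover the data nodes on and off the path to that leaf.

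## 5 Conclusion

Under the three conditions of [11], read with conventions (A) and (B), each monomial collected by the sensitivity algorithm has a derivation tree without defective data nodes. Such a tree has at most $D^{m-1}$ data leaves. This one argument replaces the lemma on $p$-influenced recurrences, the case analysis and the monomial order of the original proof.

## A Appendix: Why the Conventions Are Needed

This appendix is not used in the proof. Each loop below satisfies conditions 1–3 if the indicated convention is ignored, and yet Algorithm 1 does not terminate on it.

*Example 2 (Ignoring (A)).*

```
b,w,x = 0,2,0
while true:
  b = Bernoulli(p)
  x = x + w
  w = w^2
  if b == 1: x = 0 end
end
```

The only defective variable is $w$. It is $p$-independent, and no written assignment gives a $p$-influenced dependency. However,
$$\mathbb E(x_{n+1})=(1-p)\,\mathbb E(x_n)+(1-p)\,\mathbb E(w_n).$$
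On input $x$, all of $w,w^2,w^4,\dots$ therefore enter $\mathit{Mom}$. With (A), we have $x\to_px\to w$, and condition 3 excludes the loop.

*Example 3 (Ignoring (B) for $p$-influence).*

```
u,v,x,y = 2,2,0,0
while true:
  y = u-v+1 {1/2} u-v
  u,v = u^2,v^2
  if y == 1: x = p else: x = 0 end
end
```

Since $u=v$ throughout, $A_y=\{0,1\}$ and $[y=1]=y$. The defective variables $u,v$ are $p$-independent, and again no written assignment gives a $p$-influenced dependency. The recurrence of $x$ is given by $p(u-v+\frac12)$, so on input $x$ all of $u,u^2,u^4,\dots$ enter $\mathit{Mom}$. With (B), we have $x\to_py\to u$, and condition 3 excludes the loop.

*Example 4 (Ignoring (B) for non-linearity).*

```
u,v,y = 1,1,0
while true:
  y = u-v+1 {p} u-v
  if y == 1: u,v = 2*u,2*v else: u,v = u,v end
end
```

Again $A_y=\{0,1\}$. All written terms have degree at most one, so no variable appears to be defective. For $k\ge1$, the recurrence of $u^k$ is given by
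$$u^k\big(1+(2^k-1)(u-v+p)\big),$$
in which $u^{k+1}$ occurs. On input $u$, every positive power of $u$ thus enters $\mathit{Sens}$. With (B), an assignment of $u$ has the term $2uy$. Then $u$ is defective and $p$-dependent, and condition 2 excludes the loop.

Without the conventions, Examples 2 and 3 also contradict [11, Lemma 2], which asserts that $x\twoheadrightarrow_p z$ whenever a variable $z$ occurs in the recurrence of a descendant of $x$ with a coefficient containing $p$. Example 4 likewise contradicts the well-founded descent used in [11, Appendix D].
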